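# An elementary proof of the convergence rate for function-on-scalar regression with deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takeshita and Terada (2025) showed that least squares over sparse ReLU networks estimates a function-on-scalar regression function in an anisotropic Besov space at the rate $n^{-2\tilde\beta/(2\tilde\beta+1)}(\log n)^3$. Their proof combines a long empirical process argument with an approximation theorem that rests on B-spline theory. We give a short, self-contained proof for the whole range $0<p,q\le\infty$, $\tilde\beta>(1/p-1/2)_+$, which covers their estimator and network sizes. The oracle inequality comes from an exponential moment of the loss. The approximation bound comes from Lagrange interpolation on randomly shifted grids, and uses nothing about Besov spaces beyond their definition.

## 1. Introduction

In function-on-scalar (FOS) regression, a curve is predicted from finitely many scalar covariates through the model
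$$Y(t)=f^\circ(X_1,\dots,X_d,t)+\xi(t).$$
Takeshita and Terada (2025) proposed fitting $f^\circ$ with one deep neural network that takes both the covariates and the time as inputs. Their Theorem 3.1 bounds the risk of this FOS-DNN estimator when the smoothness of $f^\circ$ varies with location and direction.

Their proof has two substantial parts. The first is an oracle inequality modelled on Schmidt-Hieber (2020). It uses an independent copy of the design, Bernstein's inequality for a normalized maximum, tail integrals for two moments of that maximum, and a separate normalized bound for the noise. The second is Proposition 2 of Suzuki and Nitanda (2021), which they quote. That result depends on describing Besov spaces by B-spline coefficients, in the line of DeVore and Popov (1988) and Dũng (2011), and on emulating B-splines by networks.

Other approaches to both parts exist. Reinhardt, Wang and Zech (2024) prove oracle inequalities for Hilbert-valued responses by generic chaining and peeling, under different noise assumptions. Akakpo (2012) obtains anisotropic approximation rates with piecewise polynomials, quoting the passage from Besov smoothness to local polynomial approximation. That passage is usually made with Whitney's inequality, a substantial result in itself when $p<1$ (see Dekel and Leviatan, 2004). Yang and Fan (2026), extending Siegel (2023), prove stronger approximation rates for fully connected networks. They assume $p\ge1$ and do not bound the weights, so their theorem does not cover the present setting.

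Our proof makes two simplifications. First, we interpolate $f^\circ$ on nested grids that share one random shift. The difference between consecutive interpolants is controlled locally by finitely many finite differences of $f^\circ$. Averaging over the shift turns these into the $L^p$ norms that define the Besov space, in the same way for $p<1$ as for $p\ge1$. No splines, wavelets, embedding theorems or Whitney inequality are needed. Second, we treat the design and the noise in a single exponential moment, which removes the separate comparison of empirical and population risks.

The individual devices have precedents. Runovskii (1994) averaged sampling operators over a shift to reach $p<1$, and Heinrich (2008) used randomly shifted interpolation for Sobolev functions. Thresholding a multiscale expansion is standard (DeVore, 1998). The exponential moment argument follows ideas of Barron (1991) and Zhang (2006), is related to the offset method of Liang, Rakhlin and Sridharan (2015), and is completed by a crude form of Dudley's (1967) chaining. The covering bound is the usual rounding argument (Schmidt-Hieber, 2020). The squaring network is Yarotsky's (2017), widened as in Lu et al. (2021), and cutting off networks to boxes in $L^2$ appears in Petersen and Voigtlaender (2018). Our contribution is the resulting short proof, in particular the proof of Lemma A.4.

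Section 2 recalls the model, Section 3 states the theorem, and Section 4 comments on the argument. Appendix A contains the complete proof. Appendix B concerns a moment condition that the original proof uses and ours avoids.

**Notation.** Put $D=d+1$ and $\Omega=[0,1]^D$. We write $\|\cdot\|_p$ for the (quasi-)norm of $L^p(\Omega)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,1])$. A box is a product of intervals, and $e_i$ is the $i$th coordinate vector. The relation $a\lesssim b$ means $a\le Cb$, and $a\approx b$ means $a\lesssim b\lesssim a$. The constant $C$ may change from line to line. It depends only on the fixed quantities listed in Theorem 3.1.

## 2. FOS-DNN model

We observe $(X_i,Y_i)$, $i=1,\dots,n$, where
$$Y_i(t)=f^\circ(X_i,t)+\xi_i(t),\qquad 0\le t\le1,$$
and $f^\circ:\Omega\to\mathbb R$ is Borel measurable. The pairs $(X_i,\xi_i)$ are independent copies of $(X,\xi)$, with $X\in[0,1]^d$. The process $\xi$ has continuous paths, and its conditional law given $X$ satisfies
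$$E\big[e^{\langle\xi,g\rangle}\mid X\big]\le e^{\sigma^2\|g\|^2/2}\qquad\text{for all }g\in L^2([0,1]).\tag{1}$$
In particular, $\langle\xi,g\rangle$ is conditionally centered. Takeshita and Terada display (1) without the conditioning but use the conditional form in their proof. The two agree when $\xi$ is independent of $X$.

Let $\eta(x)=\max\{x,0\}$ act coordinatewise. A network of depth $L$ and width $W$ is a function
$$A_L\circ\eta\circ A_{L-1}\circ\cdots\circ\eta\circ A_1,$$
where the $A_l$ are affine and each hidden layer has at most $W$ units. Its parameters are the weights and biases of the $A_l$.

## 3. Theoretical properties of the FOS-DNN estimator

Let $\Phi=\Phi(L,W,S,B)$ consist of the networks $\Omega\to\mathbb R$ of depth $L$ and width $W$ that have at most $S$ nonzero parameters, all in $[-B,B]$. Let $\bar\Phi_F=\{\min\{\max\{f,-F\},F\}:f\in\Phi\}$. The estimator is any measurable choice of
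$$\hat f_n\in\operatorname*{argmin}_{f\in\bar\Phi_F}\ \frac1n\sum_{i=1}^n\|Y_i-f(X_i,\cdot)\|^2.\tag{2}$$
Its error is measured by $\|g\|_X^2=\int\|g(x,\cdot)\|^2\,dP_X(x)$.

Fix $\beta\in(0,\infty)^D$, and set
$$s=\tilde\beta=\Big(\sum_{i=1}^D1/\beta_i\Big)^{-1},\qquad r=\max_i\lfloor\beta_i\rfloor+1.$$
Define
$$\Delta_h^rf(z)=\sum_{j=0}^r(-1)^{r-j}\binom rj f(z+jh)$$
when $z,z+rh\in\Omega$, and $\Delta_h^rf(z)=0$ otherwise. The Besov seminorm $|f|_{B^\beta_{p,q}}$ is the $\ell^q$ (quasi-)norm of the sequence
$$2^k\sup\big\{\|\Delta_h^rf\|_p:\ |h_i|\le2^{-k/\beta_i}\text{ for all }i\big\},\qquad k=0,1,\dots\tag{3}$$
The space $B^\beta_{p,q}(\Omega)$ consists of the $f\in L^p(\Omega)$ for which this seminorm is finite.

**Theorem 3.1.** *Let $0<p,q\le\infty$ and $s>(1/p-1/2)_+$. Suppose that $X$ has a density bounded by $R$, that $f^\circ\in B^\beta_{p,q}(\Omega)$, and that $|f^\circ|\le F$ with $F\ge1$. Let $N\approx n^{1/(2s+1)}$, and suppose that for large $n$*
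$$L\approx\log N,\qquad W\approx N,\qquad S\approx N\log N,\qquad 0\le\log B\lesssim\log N.\tag{4}$$
*Then, for $n\ge2$,*
$$E\|\hat f_n-f^\circ\|_X^2\lesssim n^{-2s/(2s+1)}(\log n)^3.$$
*The constant depends only on $D,p,\beta,\sigma,R,F$, an upper bound for $|f^\circ|_{B^\beta_{p,q}}$, and the chosen sequences $N,L,W,S,B$.*

The constants in (4) are arbitrary, so this contains Theorem 3.1 of Takeshita and Terada (2025). Indeed, for fixed $m$, $c_{(D,m)}$ and $W_0$, their depth, width and sparsity are
$$L=3+2\Big\lceil\log_2\frac{3^{D\vee m}N^s\log N}{c_{(D,m)}}+5\Big\rceil\lceil\log_2(D\vee m)\rceil,\qquad W=W_0N,\qquad S=\{(L-1)W_0^2+1\}N.$$
Their $B$ is a fixed nonnegative power of $N$ times an unspecified constant, for which any value at least $1$ will do.

We have taken $r$ from Suzuki and Nitanda (2021), whereas Takeshita and Terada print it without the $+1$. Both readings are covered: our proof works for every fixed $r\ge1$, and for $r=0$ a finite seminorm forces $f^\circ=0$ almost everywhere.

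## 4. Discussion

The proof shows how little of the Besov structure the rate requires. Smoothness enters only through inequality (8), which involves one step size per level along each coordinate axis. The index $q$ plays no role, and the condition $s>(1/p-1/2)_+$ serves only to make a geometric series converge. Large weights are also unnecessary, since $B=1$ suffices for every admissible $p$ and $\beta$.

As in the original theorem, the curves are fully observed and the minimization in (2) is exact. We do not address discrete observation, optimization error or the best power of the logarithm.

## Appendix A: Proofs

### A.1. Proof of Theorem 3.1

We state four lemmas, deduce the theorem, and then prove the lemmas in Sections A.2–A.5.

**Definition A.1.** The covering number $\mathcal N(\rho,\mathcal F)$ is the least size of a $\rho$-net of $\mathcal F$, that is, of a subset that comes within $\rho$ of every member of $\mathcal F$ in the supremum norm. Let $\mathcal P$ be the space of polynomials of degree less than $r$ in each of $D$ variables. An *$A$-block* is a function $P1_Q$, where $Q\subset\Omega$ is a box, $P\in\mathcal P$ and $\sup_Q|P|\le A$.

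The first two lemmas control the stochastic error.

**Lemma A.2.** *Let $\mathcal F$ be a class of continuous functions $\Omega\to[-F,F]$. Suppose that $H\ge1$ and $\log\mathcal N(2^{-j}/n,\mathcal F)\le(j+1)H$ for all integers $j\ge0$. Then a least squares estimator $\hat f$ over $\mathcal F$ satisfies*
$$E\|\hat f-f^\circ\|_X^2\le2\inf_{f\in\mathcal F}\|f-f^\circ\|_X^2+CH/n.$$

**Lemma A.3.** *Let $B\ge1$ and $\Gamma=B(W+D+1)$. For $0<\rho\le1$,*
$$\log\mathcal N(\rho,\bar\Phi_F)\le S\log(3L^2\Gamma^{L+3}/\rho).$$

The other two control the approximation error.

**Lemma A.4.** *Under the assumptions of Theorem 3.1, there is a constant $A$ such that, for every real $M\ge1$, some sum $g$ of at most $AM$ $A$-blocks satisfies $\|f^\circ-g\|_2\le AM^{-s}$.*

**Lemma A.5.** *Let $b\ge2$ and $J\ge1$ be integers. Every $A$-block is within $C_0b^{-J/2}$ in $L^2(\Omega)$ of a network with depth at most $\ell J$, width $w$, parameters in $[-1,1]$ and no output bias. Here $C_0=C_0(D,r,A)$, $\ell=\ell(D,r)$ and $w=w(D,r,A,b)\ge D$.*

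*Proof of Theorem 3.1.* The risk is at most $4F^2$, so we may assume that $n$ is large. Take $A$ from Lemma A.4 and put $J=\lfloor L/\ell\rfloor\approx\log N$. Choose an integer $b$, independent of $n$, with $b^{-J/2}\le N^{-s-1}$. This fixes $w$.

Apply Lemma A.4 with $M=cN$, and replace each block by its network from Lemma A.5. Extend these networks to depth $L$ using $x=\eta(x)-\eta(-x)$, place them side by side, and add their outputs. The resulting network $f$ has width at most $AMw$ and at most $AMLw(w+1)$ nonzero parameters, all in $[-1,1]$. By (4), $f\in\Phi$ if the constant $c>0$ is small enough. Moreover,
$$\|f-f^\circ\|_2\le AM^{-s}+AMC_0N^{-s-1}\lesssim N^{-s}.$$
Clipping does not increase this error, and $\|\cdot\|_X^2\le R\|\cdot\|_2^2$.

By Lemma A.3, Lemma A.2 applies to $\bar\Phi_F$ with $H=S\log(3nL^2\Gamma^{L+3})\lesssim N(\log n)^3$. Hence
$$E\|\hat f_n-f^\circ\|_X^2\lesssim N^{-2s}+\frac{N(\log n)^3}{n}\lesssim n^{-2s/(2s+1)}(\log n)^3.\qquad\square$$

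### A.2. Proof of Lemma A.2

Let $\mathcal G=\mathcal F-f^\circ$, and define
$$\|g\|_n^2=\frac1n\sum_i\|g(X_i,\cdot)\|^2,\qquad Z(g)=\frac1n\sum_i\langle\xi_i,g(X_i,\cdot)\rangle,$$
$$V(g)=\tfrac12\|g\|_X^2-\|g\|_n^2+2Z(g).$$
The function $\hat f-f^\circ$ minimizes $\|g\|_n^2-2Z(g)$ over $\mathcal G$, and for fixed $g$ this criterion has mean $\|g\|_X^2$. Therefore
$$\tfrac12E\|\hat f-f^\circ\|_X^2\le\inf_{g\in\mathcal G}\|g\|_X^2+E\sup_{\mathcal G}V.$$
It remains to show $E\sup_{\mathcal G}V\lesssim H/n$. For finitely many random variables $U_a$, Jensen's inequality gives
$$E\max_aU_a\le\log\sum_aEe^{U_a}.\tag{5}$$

Fix $g\in\mathcal G$ and put $T=\|g(X,\cdot)\|^2\le4F^2$. Let $\lambda=1/(4\sigma^2+4F^2)$ and $\mu=\lambda-2\sigma^2\lambda^2\in[0,\lambda]$. By (1) and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$Ee^{\lambda\{2\langle\xi,g(X,\cdot)\rangle-T\}}\le Ee^{-\mu T}\le1-(\mu-2F^2\lambda^2)ET=1-\tfrac\lambda2\|g\|_X^2\le e^{-\lambda\|g\|_X^2/2}.$$
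Independence of the observations now yields
$$Ee^{\lambda nV(g)}\le1.\tag{6}$$

Let $\mathcal G_j$ be a smallest $\rho_j$-net of $\mathcal G$, where $\rho_j=2^{-j}/n$, and let $g_j\in\mathcal G_j$ be nearest to $g$. We have $|g^2-g_0^2|\le4F/n$. Also $Z(g_j)\to Z(g)$, because the noise paths are continuous. Thus
$$V(g)\le\max_{\mathcal G_0}V+\frac{6F}n+2\sum_{j\ge1}Z(g_j-g_{j-1}).\tag{7}$$
By (5) and (6), the first term has mean at most $H/(\lambda n)$.

As $g$ varies, the functions $h=(g_j-g_{j-1})/(3\rho_j)$, together with $0$, form a set of size at most $e^{(2j+2)H}$. Each has $|h|\le1$, so $Ee^{Z(h)}\le e^{\sigma^2}$ by (1). By (5), the supremum over $g$ of the series in (7) therefore has mean at most
$$\sum_{j\ge1}3\rho_j\{(2j+2)H+\sigma^2\}\lesssim H/n.\qquad\square$$

### A.3. Proof of Lemma A.3

Round each parameter of a network in $\Phi$ toward zero to a multiple of $\tau=\rho/(L\Gamma^L)$. The rounded network is still in $\Phi$. On $\Omega$, the outputs of layer $l$ in both networks are bounded by $\Gamma^l$. Their largest difference $\delta_l$ satisfies $\delta_l\le\Gamma\delta_{l-1}+\tau\Gamma^l$ with $\delta_0=0$. Hence $\delta_L\le L\tau\Gamma^L=\rho$, and clipping preserves this bound.

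A rounded network is specified by $S$ pairs, each consisting of a position and a value, possibly zero. There are at most $L\Gamma^2$ positions and $3\Gamma/\tau$ values. So there are at most $(3L\Gamma^3/\tau)^S$ rounded networks. $\square$

### A.4. Proof of Lemma A.4

Write $f=f^\circ$. Since $\|\cdot\|_2\le\|\cdot\|_p$ for $p\ge2$, we may assume $p\le2$. The assumption on $s$ then reads
$$\gamma:=p(s+\tfrac12)-1>0.$$

*(I) Interpolation.* For $k\ge0$, put $h_{ki}=r^{-1}2^{-\lceil ks/\beta_i\rceil}$. The term of (3) with index $\lfloor ks\rfloor$ gives
$$\|\Delta^r_{h_{ki}e_i}f\|_p\lesssim2^{-ks},\qquad i=1,\dots,D.\tag{8}$$
Let $\mathcal D_k$ be the partition of $[0,1)^D$ into half-open boxes with sides $rh_{k1},\dots,rh_{kD}$. Since $\sum_is/\beta_i=1$, we have $2^k\le\#\mathcal D_k\le2^{k+D}$, and each side is either kept or halved from one level to the next.

Draw $U$ uniformly from $[0,1)^D$. In this proof, $E$ denotes expectation over $U$. Define
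$$G_k=\Big(U+\prod_{i=1}^Dh_{ki}\mathbb Z\Big)\cap[0,1)^D.$$
Then $G_{k-1}\subset G_k$, and each $Q\in\mathcal D_k$ contains exactly an $r\times\cdots\times r$ array of points of $G_k$. Only the nodes are shifted, so this holds for boxes at the boundary too. Each $1/h_{ki}$ is an integer, so $U$ is uniform modulo the lattice. For Borel $\varphi\ge0$, it follows that
$$E\sum_{z\in G_k}\varphi(z)=r^D\,\#\mathcal D_k\int_\Omega\varphi\lesssim2^k\int_\Omega\varphi.\tag{9}$$
Lagrange's formula in each variable gives, with a constant independent of $U$ and $k$,
$$\sup_Q|P|\lesssim\max_{G_k\cap Q}|P|,\qquad P\in\mathcal P,\ Q\in\mathcal D_k.\tag{10}$$

Let $I_k\varphi$ equal, on each $Q\in\mathcal D_k$, the polynomial in $\mathcal P$ that interpolates $\varphi$ on $G_k\cap Q$. By (9) and (10), $E\|I_k\varphi\|_2^2\lesssim\|\varphi\|_2^2$. If $\varphi$ is continuous on $\Omega$, then $I_k\varphi\to\varphi$ uniformly in the argument and in $U$, by (10) and because $I_k$ preserves constants. Continuous functions are dense in $L^2$, so $E\|I_kf-f\|_2^2\to0$. Fatou's lemma gives
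$$\liminf_k\|I_kf-f\|_2=0\quad\text{almost surely.}\tag{11}$$

*(II) Consecutive levels.* Put $\psi_k=I_kf-I_{k-1}f$, with $I_{-1}f=0$. For $Q\in\mathcal D_k$, let $a_Q=\sup_Q|\psi_k|$. By (10) and $|f|\le F$, each $\psi_k1_Q$ is a $C$-block. We claim that
$$E\sum_{Q\in\mathcal D_k}a_Q^p\lesssim2^{k(1-sp)}.\tag{12}$$

This is clear for $k=0$. For $k\ge1$, let $Q'\in\mathcal D_{k-1}$ contain $Q$. Let $P$ and $P'$ be the polynomials equal to $I_kf$ on $Q$ and to $I_{k-1}f$ on $Q'$. The function $f-P$ vanishes on $G_k\cap Q$, and it has the same $r$th differences along the axes as $f$.

Enlarge the array $G_k\cap Q$ to $G_k\cap Q'$ point by point, treating one axis after another. Each new point is an endpoint of a row of $r+1$ consecutive nodes whose other $r$ nodes have already been reached. An endpoint has coefficient $\pm1$ in the $r$th difference over that row. So the new value of $|f-P|$ is at most the modulus of that difference plus $2^r$ times the largest earlier value. There are at most $(2r)^D$ steps, and hence
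$$\max_{G_k\cap Q'}|f-P|\lesssim\max_i\max_{G_k\cap Q'}|\Delta^r_{h_{ki}e_i}f|.$$
On the subset $G_{k-1}\cap Q'$ we have $f-P=P'-P$. Applying (10) to $P'-P$ on $Q'$ gives
$$a_Q^p\lesssim\sum_{i=1}^D\sum_{z\in G_k\cap Q'}|\Delta^r_{h_{ki}e_i}f(z)|^p.$$
Each $Q'$ contains at most $2^D$ boxes $Q$. Summing over $Q$ and using (9) and (8) proves (12).

*(III) Thresholding.* Keep the block $\psi_k1_Q$ if $a_Q>\theta_k:=2^{k/2}M^{-s-1/2}$, and discard it otherwise. Define
$$T_k=\frac1M\sum_{Q\in\mathcal D_k}\min\{1,a_Q/\theta_k\}^2.$$
At most $MT_k$ blocks are kept at level $k$. The boxes of that level are disjoint and have volume at most $2^{-k}$, so the discarded part of $\psi_k$ has $L^2$ norm at most $M^{-s}\sqrt{T_k}$.

Since $\min\{1,x\}^2\le\min\{1,x^p\}$ for $x\ge0$, (12) yields
$$ET_k\lesssim\min\big\{2^k/M,\ (M/2^k)^\gamma\big\}.$$
Split the sum over $k$ at $2^k=M$. Jensen's inequality and two geometric series give $E\sum_k\sqrt{T_k}\le C$. Fix a value of $U$ for which $\sum_k\sqrt{T_k}\le C$ and (11) both hold.

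Let $g$ be the sum of the kept blocks. Their number is at most $M\sum_kT_k\le C^2M$. For all large $k$, the function $I_kf-g$ is the sum of the discarded parts of $\psi_0,\dots,\psi_k$, so $\|I_kf-g\|_2\le CM^{-s}$. By (11), $\|f-g\|_2\le CM^{-s}$. $\square$

### A.5. Proof of Lemma A.5

Let $P1_Q$ be an $A$-block and put $\varepsilon=b^{-J}$. In this proof, $C$ depends only on $D,r,A$. If $Q$ has a side shorter than $\varepsilon$, the zero network has error at most $A\sqrt\varepsilon$. So assume that all sides are at least $\varepsilon$.

Call a network *small* if its depth is at most $J$ times a constant depending only on $D,r$, and its width and parameters are bounded in terms of $D,r,A,b$. Smallness is preserved by a bounded number of compositions, maxima, minima and linear combinations with bounded coefficients. This follows from $x=\eta(x)-\eta(-x)$ and $\max\{x,x'\}=x+\eta(x'-x)$.

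Multiplication by a number in $[1,1/\varepsilon]$ is small, since it consists of $J$ multiplications by a number in $[1,b]$. Hence the coordinatewise affine map $z\mapsto y$ that takes the closure of $Q$ onto $[0,1]^D$ is small.

*(I) The polynomial.* Let $\phi(x)=x(1-x)$. Let $u$ and $v$ be piecewise linear on $[0,1]$ with knots $0,1/b,\dots,1$. At the knots, $u$ agrees with $\phi$ and $v$ takes the values $0,1,0,1,\dots$. Between consecutive knots,
$$\phi(x)-u(x)=\Big(x-\frac ib\Big)\Big(\frac{i+1}b-x\Big)=b^{-2}\phi(v(x)).$$
Writing $v^{\circ j}$ for the $j$th iterate of $v$, we obtain
$$\operatorname{sq}(x):=x-\sum_{j=0}^{J-1}b^{-2j}u(v^{\circ j}(x))=x^2+\varepsilon^2\phi(v^{\circ J}(x)),\qquad0\le x\le1.$$
The two expressions show that $0\le\operatorname{sq}\le1$ on $[0,1]$. Both $u$ and $v$ are linear combinations of the units $\eta(x-i/b)$, $0\le i<b$. So $\operatorname{sq}$ is computed by a small network with $J$ hidden layers, each holding $b$ such units and the running sum.

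The small network
$$(x,x')\mapsto\operatorname{sq}(|x+x'|/2)-\operatorname{sq}(|x-x'|/2)$$
maps $[-1,1]^2$ into $[-1,1]$ and differs there from $xx'$ by at most $\varepsilon^2$. Each monomial in $\mathcal P$ takes at most $Dr$ products, whose errors at most add. By equivalence of norms on $\mathcal P$, the coefficients of $P$ in the variables $y$ are bounded by $C$. We obtain a small network $\tilde P$ with $|\tilde P-P|\le C\varepsilon^2$ on $Q$.

*(II) The cutoff.* Define the small networks
$$\chi=\varepsilon^{-1}\eta\Big(\min_i\min\{y_i,1-y_i\}\Big),\qquad g=\max\{-\chi,\min\{\tilde P,\chi\}\}.$$
Outside $Q$ we have $\chi=0$, so $g=0$. On $Q$ we have $|g|\le|\tilde P|\le C$, and $g=\tilde P$ except where $\chi<C$. That part of $Q$ has volume at most $2DC\varepsilon$. Therefore $\|g-P1_Q\|_2\le C_0\sqrt\varepsilon$.

*(III) The parameters.* Let the integer $\kappa=\kappa(D,r,A,b)\ge1$ bound the parameters of $g$. Insert a first hidden layer that copies the nonnegative input. Add a constant unit $\eta(1)$ to each hidden layer, and turn the original biases into weights on these units. Finally, replace every hidden unit by $\kappa$ copies and divide its outgoing weights by $\kappa$. The function on $\Omega$ is unchanged and the network is still small. All its parameters now lie in $[-1,1]$, and it has no output bias. $\square$

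## Appendix B: Note on the oracle inequality of Takeshita and Terada (2025)

The oracle inequality of Takeshita and Terada contains the constant $K=E\int_0^1|\xi(t)|\,dt$, which is treated as finite. Continuity of the paths and condition (1) do not imply this. Consider
$$\xi(t)=\sum_{j=1}^{\nu}(\zeta_j\cos2\pi jt+\zeta_j'\sin2\pi jt),$$
where the $\zeta_j,\zeta_j'$ are standard normal, $\nu$ is a positive integer-valued variable with $E\sqrt\nu=\infty$, and all these variables and $X$ are independent. The paths are continuous. Conditioning on $\nu$ and using Bessel's inequality gives (1) with $\sigma=1$. However, given $\nu$, the variable $\xi(t)$ is centered normal with variance $\nu$, so $K=\sqrt{2/\pi}\,E\sqrt\nu=\infty$.

The series in (7) is there to cover such noise. If $K<\infty$ is assumed and the constant may depend on $K$, the single net $\mathcal G_0$ suffices, because $E\sup_g|Z(g-g_0)|\le K/n$.
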